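# Benson's algorithm for convexlike multiobjective problems: complexity polylogarithmic in the upper bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shafiei showed that Benson's algorithm is finite for a class of convexlike problems with noncompact feasible set, if vertices beyond a prescribed upper bound are ignored. We determine the cost of this upper bound. Consider a convexlike problem with $p\geqslant3$ objectives and a finite ideal point. Suppose that, in each coordinate, some outcome exceeds the ideal point by at most $R$ and the upper bound exceeds it by $M\geqslant R$. Put $L=\lceil\log_2(1+M/R)\rceil$. If $R/\epsilon\geqslant\max\{L,6\}$, a variant of the algorithm certifies an $\epsilon$-approximation below the upper bound with $O((R/\epsilon)^{(p-1)/2}L^{p-2})$ inexactly solved scalar problems, and this order is optimal. Under Shafiei's hypotheses, the same estimate holds for the number of cuts of the original algorithm. For $R\geqslant6\epsilon$ we also find the worst-case size of a smallest approximation, for all $p\geqslant2$ and all, possibly unequal, upper bounds of at least $R$. All these estimates hold up to constants depending only on $p$.

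**Keywords:** Multiobjective optimization, outer approximation, convexlike function, complexity.

**MSC(2020):** Primary: 90C29; Secondary: 52A27, 90C60.

## 1. Introduction

A multiobjective problem usually has infinitely many nondominated points, so in practice one computes a finite approximation. Benson's algorithm [4] works in the objective space and cuts vertices off a polyhedron containing all outcomes. It was designed for linear problems and was extended to convex ones in [10, 15]. Shafiei [19] extended it to nonsmooth convexlike problems whose feasible set need not be compact. Compactness is replaced there by an upper bound $\hat p$ chosen by the decision maker, and the main result [19, Theorem 5.6] is finite termination. No number of iterations is stated. Since the examples of [19] take $\hat p$ as large as $10^7$, the dependence on $\hat p$ matters as much as the dependence on the error $\epsilon$.

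The dependence on $\epsilon$ has been studied extensively. A convex body of diameter $M$ in $\mathbb R^p$ can be approximated with $O((M/\epsilon)^{(p-1)/2})$ facets or vertices [6, 9], and adaptive methods go back to Kamenev [12]. The exponent $(p-1)/2$ was obtained for sandwich-type methods by Rote [18] for $p=2$, by Klamroth and Tind [13], and under regularity assumptions by Lammel and Küfer [14]. Ararat, Ulus and Umer [2] proved it for the number of cuts of a Benson-type method with Euclidean norm minimization and a compact feasible set. Alshahrani [1] extended this to the $\ell_q$ norms with $1<q<\infty$.

For a problem truncated at $\hat p=(M,\dots,M)$, estimates based on convex bodies grow like a power of $M$. The volume-sensitive bound of [3] does not help, because the truncated set fills most of a cube. Logarithmic dependence on the range is familiar from multiplicative approximation [7, 17]. In the notation of the abstract, with $E=R/\epsilon$, the geometric grid of [17] yields $O((EL)^{p-1})$ points after a shift of the objectives. This squares the optimal power of $E$.

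We show that for $p\geqslant3$, $M\geqslant R$ and $E\geqslant 6$, the worst-case size of a smallest approximation of a convexlike problem has order
$$E^{(p-1)/2}L^{p-2}.$$
For $p=2$ the order is $\sqrt{E\min\{L,E\}}$, and we also determine it for unequal upper bounds. A Benson-type algorithm attains these orders in the total number of scalar problems whenever $L\leqslant E$, that is, unless $M/R$ is exponentially large in $R/\epsilon$. In the same range the bound holds for the number of cuts of the algorithm of [19], whatever the order of the vertices. For $L>E$ our algorithmic bounds remain polylogarithmic in $M$, but we do not claim that they are sharp.

Section 2 fixes the notation, and Section 3 recalls the algorithm of [19]. Section 4 proves the counting theorem on which the upper bounds rest. The algorithm is analyzed in Section 5. Section 6 determines the size of approximations, and Section 7 contains two examples.

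## 2. Preliminaries

We write $y\leqq y'$ and $y<y'$ for componentwise inequalities, and $e$ for a vector of ones. Let $\mathbb R^p_\geqq$ be the nonnegative orthant and $W=\{w\in\mathbb R^p_\geqq:\langle w,e\rangle=1\}$. For $p\geqslant2$ consider
$$\text{(P)}\qquad \min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t. } x\in\mathcal X,$$
where $\mathcal X$ is any nonempty set. Put $\mathcal Y=f(\mathcal X)$ and $\mathcal P=\mathcal Y+\mathbb R^p_\geqq$. A point $y$ of a set is *weakly nondominated* if the set contains no $y'<y$. A point $x\in\mathcal X$ is *weakly efficient* if $f(x)$ is weakly nondominated in $\mathcal Y$.

The function $f$ is *convexlike* if for all $x_1,x_2\in\mathcal X$ and $\lambda\in(0,1)$ there is a single $x\in\mathcal X$ with $f(x)\leqq\lambda f(x_1)+(1-\lambda)f(x_2)$. Equivalently, $\mathcal P$ is convex.

We assume that the ideal point, with components $\inf_{\mathcal X}f_i$, is finite and known, and we translate it to $0$. We fix an error $\epsilon>0$, a number $R\geqslant\epsilon$ with $Re\in\mathcal P$, and an upper bound $\hat p$. Any feasible point provides such an $R$. The objectives are numbered so that $0<\hat p_1\leqslant\dots\leqslant\hat p_p$.

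An *$\epsilon$-approximation* consists of a finite set $\mathcal X_\epsilon\subseteq\mathcal X$ and a polyhedron $\mathcal P^o\supseteq\mathcal P$ such that
$$y+\epsilon e\in\mathcal P^i:=\operatorname{conv}f(\mathcal X_\epsilon)+\mathbb R^p_\geqq\qquad\text{for all } y\in\mathcal P^o\text{ with } y\leqq\hat p.\tag{2.1}$$
Its *size* is $|\mathcal X_\epsilon|$ plus the number of inequalities describing $\mathcal P^o$.

For convexlike $f$ we have $\mathcal P^i\subseteq\mathcal P\subseteq\mathcal P^o$. Moreover, every weakly nondominated point $y\leqq\hat p$ of $\mathcal P^i$ is weakly $\epsilon e$-nondominated, meaning that no $y'\in\mathcal P$ satisfies $y'<y-\epsilon e$. Otherwise (2.1) would put $y'+\epsilon e<y$ in $\mathcal P^i$.

Define
$$E=\frac R\epsilon,\qquad L_i=\Big\lceil\log_2\Big(1+\frac{\hat p_i}R\Big)\Big\rceil,\qquad r=\begin{cases}L_p/L_{p-1},&p\geqslant3,\\ L_2,&p=2,\end{cases}$$
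and
$$\Gamma=E^{\frac{p-1}2}\sqrt{\min\{r,E\}}\prod_{i=2}^{p-1}L_i,\qquad \Gamma^+=E^{\frac{p-1}2}\sqrt r\,\Big(1+\frac{L_p}E\Big)\prod_{i=2}^{p-1}L_i .$$
If $L_p\leqslant E$, then $\Gamma^+\leqslant2\Gamma$. Replacing $\epsilon$ by $\epsilon/c$ with $c\geqslant1$ multiplies $\Gamma$ and $\Gamma^+$ by at most $c^{p/2}$. Outside Section 4, the symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $p$.

We will use the polyhedron
$$T=\{y\in\mathbb R^p: y_i-y_j\leqslant\hat p_i\ \text{ for all } i,j\}.$$
It is invariant under translations along $e$ and contains every $y$ with $0\leqq y\leqq\hat p$. Finally, for a finite nonempty $\mathcal X'\subseteq\mathcal X$, linear programming duality gives
$$\min\{\gamma:s+\gamma e\in\operatorname{conv}f(\mathcal X')+\mathbb R^p_\geqq\}=\max_{w\in W}\min_{x\in\mathcal X'}\langle w,f(x)-s\rangle.\tag{2.2}$$

## 3. Benson's algorithm

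The version of Benson's algorithm in [19, Algorithm 2] starts from the polyhedron $\mathbb R^p_\geqq$. It picks any unexamined vertex $s\leqq\hat p$ of the current polyhedron and solves
$$(\mathrm P(s))\qquad\min\{z: x\in\mathcal X,\ f(x)\leqq s+ze\}.$$
If the Euclidean distance from $s$ to $y=s+ze$ exceeds $\epsilon$, the polyhedron is cut with a hyperplane supporting $\mathcal P$ at $y$. The algorithm stops when all vertices $s\leqq\hat p$ have been examined.

**Theorem 3.1** ([19, Theorems 5.4 and 5.6]). *Let $f$ be convexlike and $\mathcal P$ closed. Suppose that the objective and constraint functions are subdifferentiable, and that the problems $(\mathrm P(s))$ satisfy the constraint qualification and the other hypotheses of the Wolfe duality theorem [19, Theorem 4.2]. Then the multiplier $w\in W$ of the constraint $f(x)\leqq s+ze$ is the normal of a hyperplane supporting $\mathcal P$ at $y$. The algorithm is finite and returns weakly efficient points together with an inner and an outer polyhedron for $\mathcal P$.*

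Because vertices beyond $\hat p$ are discarded, the output need not satisfy (2.1); see Example 7.1. We will instead intersect the outer polyhedron with $T$.

## 4. Systems of affine functions

This section is independent of (P). In it, $\lesssim$ hides constants depending only on $d$ and $K$.

Let $d\geqslant0$, let $K,H\geqslant1$, and let $m_1,\dots,m_d$ be positive integers. Consider a possibly infinite family of triples $(u^k,a^k,t_k)\in\mathbb R^d\times\mathbb R^d_\geqq\times[0,\infty)$, $k\in J$, and put
$$\ell_k(v)=t_k+\langle a^k,u^k-v\rangle,\qquad D(k,j)=t_j-\ell_k(u^j)=t_j-t_k+\langle a^k,u^j-u^k\rangle .$$
We call the family a *$(K,H)$-system of type $(m_1,\dots,m_d)$* if, for all $i,j,k$,
$$1\leqslant u^k_i\leqslant2^{m_i},\qquad\ell_k(0)\leqslant H,\qquad D(k,j)\geqslant-K.$$
In that case $t_k\leqslant H$ and $a_i^k\leqslant a^k_iu^k_i\leqslant H$. The functions $\ell_k$ may be viewed as approximate tangents of a nonincreasing convex function.

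The system is *separated* if $D(k,j)+D(j,k)\geqslant1/K$ whenever $j\neq k$. For $d=0$ this forces $|J|\leqslant1$. A set $F\subseteq J$ is an *$A$-cover* if for each $j\in J$ there are $k,k'\in F$ with $D(k,j)\leqslant A$ and $D(j,k')\leqslant A$.

The first lemma removes one coordinate. Combining a point with its normal is a classical device [6, 9, 16], also used in [1, 2]. We apply it to a single coordinate and absorb that coordinate as in a Moreau envelope.

**Lemma 4.1.** *Let $d\geqslant1$. The index set of a $(K,H)$-system of type $(m_1,\dots,m_d)$ splits into at most $3m_1\sqrt{KH}$ classes, each of which indexes a $(2K,3H)$-system of type $(m_2,\dots,m_d)$ whose function $D'$ satisfies*
$$D'(k,j)\geqslant D(k,j)-\frac1{8K}.\tag{4.1}$$
*If the original system is separated, so are the new ones. A union of $A$-covers of the new systems is an $(A+1)$-cover of the original one.*

*Proof.* First split $J$ according to an integer $n\in\{0,\dots,m_1-1\}$ with $2^n\leqslant u_1^k\leqslant2^{n+1}$. Since $2^na_1^k\leqslant H$, the number
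$$\xi_k=\sqrt H\,2^{-n}u_1^k-2^na_1^k/\sqrt H$$
lies in $[0,2\sqrt H]$. Divide this interval into $\lceil2\sqrt{KH}\rceil\leqslant3\sqrt{KH}$ equal parts, and split again according to the part containing $\xi_k$.

Fix a class and let $c$ be the midpoint of its part. Put $\theta_k=\xi_k-c$ and $\zeta_k=\sqrt H\,2^{-n}u_1^k-c$. Then $\theta_k^2\leqslant1/(4K)$ and $\zeta_k^2\leqslant4H$. Delete the first coordinates of $u^k$ and $a^k$, and replace $t_k$ by $t_k+\zeta_k^2/2$. The new value of $\ell_k(0)$ is at most $3H$. From $a_1^k(u_1^j-u_1^k)=(\zeta_k-\theta_k)(\zeta_j-\zeta_k)$ we get
$$D'(k,j)-D(k,j)=\tfrac12(\zeta_j-\zeta_k)^2+\theta_k(\zeta_j-\zeta_k)\geqslant-\tfrac12\theta_k^2 .$$
This proves (4.1), which implies $D'\geqslant-2K$ and the last two assertions. □

The second lemma distributes the height $H$ over blocks. Geometric subdivisions are used for convex functions in [11], and telescoping along diagonals is a standard argument for monotone functions.

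**Lemma 4.2.** *Consider a $(K,H)$-system of type $(m_1,\dots,m_d)$ with $d\geqslant1$. Let $n$ be a positive integer and $q_i=\lceil m_i/n\rceil$. Partition $J$ into sets $J_\nu$, $\nu\in\{0,\dots,n-1\}^d$, such that $2^{\nu_iq_i}\leqslant u_i^k\leqslant2^{(\nu_i+1)q_i}$ for $k\in J_\nu$. There are numbers $\rho_\nu\geqslant0$ with*
$$\sum_\nu\rho_\nu\leqslant2dn^{d-1}H$$
*such that $J_\nu$ indexes a $(K,K+\rho_\nu)$-system of type $(q_1+1,\dots,q_d+1)$ with the same function $D$. Moreover, $2^{\nu_1q_1}a_1^k\leqslant2(K+\rho_\nu)$ for $k\in J_\nu$.*

*Proof.* On $\mathbb R^d_\geqq$ let $g=\max\{0,\sup_k\ell_k\}$. This function is nonincreasing, takes values in $[0,H]$, and satisfies $g(u^k)\leqslant t_k+K$. For $\nu\in\mathbb Z^d$ put $c(\nu)=(2^{\nu_iq_i})_{i=1}^d$, and define
$$\rho_\nu=g(c(\nu-e))-g(c(\nu+e)).$$
The grid $\{0,\dots,n-1\}^d$ is a union of at most $dn^{d-1}$ diagonals parallel to $e$. On each of them the sum of the $\rho_\nu$ telescopes to at most $2H$.

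For $k\in J_\nu$ and $c=c(\nu)$ set
$$\tilde u_i^k=2u_i^k/c_i-1,\qquad\tilde a_i^k=c_ia_i^k/2,\qquad\tilde t_k=t_k+K-g(c(\nu+e)).$$
Then $D$ is unchanged and $1\leqslant\tilde u_i^k\leqslant2^{q_i+1}$. We have $\tilde t_k\geqslant0$ because $u^k\leqq c(\nu+e)$. Since $c(\nu-e)\leqq c/2$,
$$\tilde\ell_k(0)=\ell_k(c/2)+K-g(c(\nu+e))\leqslant K+\rho_\nu .$$
The last assertion is the inequality $\tilde a_1^k\leqslant K+\rho_\nu$. □

**Theorem 4.3.** *Consider a $(K,H)$-system of type $(m_1,\dots,m_d)$, where $d\geqslant1$ and $m_1\leqslant\dots\leqslant m_d$. Put $\mu=m_d/m_{d-1}$ if $d\geqslant2$, and $\mu=m_1$ if $d=1$.*

(i) *If the system is separated, then $|J|\lesssim H^{d/2}\sqrt\mu\,(1+m_d/H)\prod_{i<d}m_i$.*

(ii) *For some $A=A(d,K)>0$, the system has an $A$-cover $F$ with $|F|\lesssim H^{d/2}\sqrt{\min\{\mu,H\}}\prod_{i<d}m_i$.*

*Proof.* For $d\geqslant3$, both statements follow from those for $d-1$ by Lemma 4.1. It remains to treat $d=1$ and $d=2$. In both cases we use Lemma 4.2 with $n=m_1$ and write $H_\nu=K+\rho_\nu$. Thus $q_1=1$, and $q_2+1\leqslant3\mu$ if $d=2$.

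(i). Let $d=1$. Lemma 4.1 and the case $d=0$ give $|J_\nu|\lesssim\sqrt{H_\nu}$. By the Cauchy–Schwarz inequality,
$$|J|\lesssim\Big(m_1\sum_\nu H_\nu\Big)^{1/2}\lesssim\sqrt{m_1(H+m_1)},\tag{4.2}$$
which implies the claim.

Let $d=2$. Lemma 4.1 and (4.2) give
$$|J_\nu|\lesssim\sqrt{H_\nu}\sqrt{\mu(H_\nu+\mu)}\leqslant\sqrt\mu\,(H_\nu+\mu).$$
The claim follows from $\sum_\nu(H_\nu+\mu)\leqslant Km_1^2+4m_1H+m_1m_2\lesssim m_1(H+m_2)$.

(ii). We begin with an observation.

$(*)$ *If $J'\subseteq J$ and $\sum_{i<d}a_i^k|u_i^j-u_i^k|\leqslant B$ for all $j,k\in J'$, then $J'$ has a $(B+2)$-cover with at most $2(H+1)$ members.*

To see this, group the indices by $\lfloor t_k\rfloor$. In each nonempty group choose $k$ and $k'$ such that $u_d^k$ is within $1/H$ of the supremum of the last coordinates in the group, and $u_d^{k'}$ is within $1/H$ of their infimum. For every $j$ in the group, $a_d^k(u_d^j-u_d^k)\leqslant1$ and $a_d^j(u_d^{k'}-u_d^j)\leqslant1$. Hence $D(k,j)$ and $D(j,k')$ are at most $B+2$.

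Let $d=1$. By (4.2) there is a maximal separated subfamily $F$, and $|F|\lesssim\sqrt{m_1H}$ if $m_1\leqslant H$. For $j\notin F$, some $k\in F$ satisfies $D(k,j)+D(j,k)<1/K$, so both terms are at most $K+1$. Since also $D(j,j)=0$, the set $F$ is a $(K+1)$-cover. If $m_1>H$, use $(*)$ with $B=0$.

Let $d=2$. If $\mu\geqslant H$, Lemma 4.1 and the case $d=1$ give a cover of size $\lesssim m_1H^{3/2}$, as required. Suppose that $\mu<H$. By the same two results, a block $J_\nu$ with $\rho_\nu\geqslant K$ has a cover of size
$$\lesssim\sqrt{H_\nu}\sqrt{H_\nu\mu}\leqslant2\rho_\nu\sqrt\mu .$$
These blocks contribute $\lesssim m_1H\sqrt\mu$ members in total.

For fixed $\nu_1$, let $J'$ be the union of the blocks $J_{(\nu_1,\nu_2)}$ with $\rho_{(\nu_1,\nu_2)}<K$. On $J'$ we have $|u_1^j-u_1^k|\leqslant2^{\nu_1}$ and $2^{\nu_1}a_1^k\leqslant4K$. So $(*)$ applies with $B=4K$. The $m_1$ values of $\nu_1$ contribute $\lesssim m_1H$ further members. □

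## 5. An approximation algorithm

We first say how accurately the scalar problems must be solved. Then we transfer Theorem 4.3 to the objective space and apply it to the algorithm.

### 5.1. Constructing a point and a hyperplane

Let $\delta\geqslant0$. A *$\delta$-solution* of $(\mathrm P(s))$ is a triple $(x,z,w)\in\mathcal X\times\mathbb R\times W$ with
$$f(x)\leqq s+ze,\qquad\langle w,y\rangle\geqslant\langle w,s\rangle+z-\delta\quad\text{for all }y\in\mathcal P.\tag{5.1}$$
A feasible point of $(\mathrm P(s))$ and Lagrange multipliers with duality gap at most $\delta$ provide one. Under the hypotheses of Theorem 3.1, Wolfe duality provides a $0$-solution. The existence of $\delta$-solutions requires much less.

**Proposition 5.1.** *Let $s\in\mathbb R^p$.*

(i) *If $\operatorname{conv}\mathcal Y+\kappa e\subseteq\mathcal P$ for some $\kappa\geqslant0$, then $(\mathrm P(s))$ has a $\delta$-solution for every $\delta>\kappa$. For convexlike $f$ one may take $\kappa=0$.*

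(ii) *If $f$ is convexlike and $\mathcal P$ is closed, then $(\mathrm P(s))$ has a $0$-solution.*

(iii) *For a $0$-solution, $x$ is weakly efficient and $s+ze$ is weakly nondominated in $\mathcal P$.*

*Proof.* Let $C=\operatorname{cl}\operatorname{conv}\mathcal P$. Since $\emptyset\neq C=C+\mathbb R^p_\geqq\subseteq\mathbb R^p_\geqq$, the minimum $z^*=\min\{z:s+ze\in C\}$ exists, and $C$ has a supporting hyperplane at $s+z^*e$ with inner normal $w\in W$.

In (i), choose $y\in\operatorname{conv}\mathcal P$ with $y\leqq s+(z^*+\delta-\kappa)e$. Then $y+\kappa e\in\mathcal P$, so (5.1) holds for $z=z^*+\delta$ and a suitable $x$. In (ii) we have $C=\mathcal P$, and we take $z=z^*$. In (iii), a point $y\in\mathcal P$ with $y<s+ze$ would violate (5.1). □

### 5.2. Counting points and hyperplanes

We call $(y,w)\in(\mathcal P\cap T)\times W$ an *$\epsilon$-pair* if $\langle w,\bar y-y\rangle\geqslant-\epsilon$ for all $\bar y\in\mathcal P\cap T$.

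**Proposition 5.2.** *Let $(y^k,w^k)$, $k\in J$, be $\epsilon$-pairs.*

(i) *If $\langle w^k-w^j,y^j-y^k\rangle\geqslant\epsilon/5$ whenever $j\ne k$, then $|J|\lesssim\Gamma^+$.*

(ii) *For some $A=A(p)>0$ there is $F\subseteq J$ with $|F|\lesssim\Gamma$ such that each $j\in J$ admits $k,k'\in F$ with $\langle w^k,y^j-y^k\rangle\leqslant A\epsilon$ and $\langle w^j,y^{k'}-y^j\rangle\leqslant A\epsilon$.*

*Proof.* Split $J$ into $p$ classes according to the index $i$ of a smallest coordinate of $y^k$. It suffices to treat one class. For $l\neq i$ put
$$u_l^k=1+\frac{y_l^k-y_i^k}R,\qquad a_l^k=Ew_l^k,\qquad t_k=\frac{y_i^k}\epsilon\geqslant 0 .$$
Since $y^k\in T$, we have $1\leqslant u_l^k\leqslant2^{L_l}$. Since $w^k\in W$,
$$\langle w^k,y^j\rangle=\epsilon\,\big(t_j+\langle a^k,u^j-e\rangle\big).$$
Hence $D(k,j)=\langle w^k,y^j-y^k\rangle/\epsilon\geqslant-1$. Testing the pair $(y^k,w^k)$ with $Re\in\mathcal P\cap T$ gives $\langle w^k,y^k\rangle\leqslant R+\epsilon$. Therefore
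$$\ell_k(0)=\langle w^k,y^k\rangle/\epsilon+\langle a^k,e\rangle\leqslant3E.$$
The list $(L_l)_{l\neq i}$ is termwise at most $(L_2,\dots,L_p)$. So we have a $(5,3E)$-system of type $(L_2,\dots,L_p)$, which is separated in case (i). Apply Theorem 4.3 with $d=p-1$ and $\mu=r$. □

### 5.3. The algorithm and its complexity

Algorithm 1 selects the outer vertex farthest from the inner approximation. This is the rule of Dörfler, Löhne, Schneider and Weißing [8], with the distance measured along $e$. The number $R$ is not an input.

**Algorithm 1.** Approximation below an upper bound

| | |
|---|---|
| **Initialization.** | |
| **(i1)** | Choose $\delta\in[0,\epsilon/10]$. Set $S^0=\mathbb R^p_\geqq$, $s^0=0$ and $k=0$. |
| **Iteration steps.** | |
| **(k1)** | Compute a $\delta$-solution $(x^k,z_k,w^k)$ of $(\mathrm P(s^k))$ and put $y^k=s^k+z_ke$. |
| **(k2)** | Set $S^{k+1}=S^k\cap\{y:\langle w^k,y-y^k\rangle\geqslant-\delta\}$ and increase $k$ by one. |
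| **(k3)** | Put $I^k=\operatorname{conv}\{f(x^j):j<k\}+\mathbb R^p_\geqq$. Choose a vertex $s^k$ of $S^k\cap T$ maximizing $\gamma_k(s)=\min\{\gamma:s+\gamma e\in I^k\}$. |
| **(k4)** | If $\gamma_k(s^k)>\epsilon$, go to **(k1)**. Otherwise stop. |
| **Results.** | |
| **(r1)** | $\mathcal X_\epsilon=\{x^0,\dots,x^{k-1}\}$, $\mathcal P^i=I^k$ and $\mathcal P^o=S^k$. |

**Theorem 5.3.** *Suppose that every $(\mathrm P(s))$ has a $\delta$-solution, as is the case if $f$ is convexlike and $\delta>0$. Then Algorithm 1 returns an $\epsilon$-approximation after solving $\lesssim\Gamma^+$ scalar problems. In particular, if $L_p\leqslant R/\epsilon$, their number is*
$$\lesssim\Gamma=\Big(\frac R\epsilon\Big)^{\frac{p-1}2}\sqrt r\,\prod_{i=2}^{p-1}L_i .$$
*If $\delta=0$, all points of $\mathcal X_\epsilon$ are weakly efficient.*

*Proof.* By (5.1) we have $\mathcal P\subseteq S^k\subseteq\mathbb R^p_\geqq$. So $S^k\cap T$ is a nonempty pointed polyhedron with recession cone contained in $\mathbb R^p_\geqq$. The function $\gamma_k$ is convex and nonincreasing, hence $s^k$ maximizes it over all of $S^k\cap T$. As $T$ contains all $y\in S^k$ with $y\leqq\hat p$, condition (2.1) holds on termination. The assertion for $\delta=0$ is Proposition 5.1(iii).

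We count the indices $k$ for which (k1) is executed. For each of them, $y^k\in\mathcal P\cap T$. Call $k$ *long* if $z_k>2\epsilon/5$, and *short* otherwise.

By (5.1), every $(y^k,w^k)$ is an $\epsilon$-pair. Let $k<j$ be long. Since $s^j\in S^{k+1}$ and $y^k\in\mathcal P$,
$$\langle w^k,y^j-y^k\rangle\geqslant z_j-\delta,\qquad\langle w^j,y^k-y^j\rangle\geqslant-\delta .$$
The sum exceeds $\epsilon/5$. By Proposition 5.2(i), there are $\lesssim\Gamma^+$ long indices.

For a short index $k\geqslant1$ we use a normal of the inner approximation. Put $\beta_k(v)=\min_{j<k}\langle v,f(x^j)\rangle$. By (2.2) there is $v^k\in W$ with
$$\beta_k(v^k)-\langle v^k,s^k\rangle=\gamma_k(s^k)>\epsilon .$$
For $y\in\mathcal P\cap T\subseteq S^k\cap T$, formula (2.2) also gives $\beta_k(v^k)-\langle v^k,y\rangle\leqslant\gamma_k(y)\leqslant\gamma_k(s^k)$. Thus $\langle v^k,y-s^k\rangle\geqslant0$, that is,
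$$\langle v^k,y-y^k\rangle\geqslant-z_k\geqslant-2\epsilon/5.\tag{5.2}$$
So $(y^k,v^k)$ is an $\epsilon$-pair. If $1\leqslant k<j$ are short, then $y^k\geqq f(x^k)$ yields
$$\langle v^j,y^k-y^j\rangle\geqslant\beta_j(v^j)-\langle v^j,s^j\rangle-z_j>3\epsilon/5 .$$
Adding (5.2) with $y=y^j$ gives $\langle v^k-v^j,y^j-y^k\rangle>\epsilon/5$. By Proposition 5.2(i), there are $\lesssim\Gamma^+$ short indices as well. □

The theorem counts the calls of $(\mathrm P(s))$, which are the only steps involving $f$ and $\mathcal X$. It does not count the vertex enumerations and the linear programs in (k3). Unlike Theorem 3.1, for convexlike $f$ and $\delta>0$ it assumes no closedness, subdifferentiability or constraint qualification. By Proposition 5.1(i) it also covers nonconvex sets $\mathcal P$ with $\kappa<\delta$.

The argument for long indices applies to the original algorithm too.

**Theorem 5.4.** *Suppose that the algorithm of Section 3 obtains its points and cuts from $0$-solutions, as it does under the hypotheses of Theorem 3.1. Then it makes $\lesssim\Gamma^+$ cuts, in whatever order the vertices are examined.*

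*Proof.* Let the $k$-th cut be made at the vertex $s^k$, with normal $w^k$ and boundary point $y^k=s^k+z_ke$. A vertex of an outer polyhedron is not interior to $\mathcal P$, so $z_k\geqslant0$. The cutting rule then gives $z_k>\epsilon/\sqrt p$. Since $0\leqq s^k\leqq\hat p$, we have $y^k\in\mathcal P\cap T$. For $k<j$,
$$\langle w^k,y^j-y^k\rangle\geqslant z_j,\qquad\langle w^j,y^k-y^j\rangle\geqslant0.$$
Apply Proposition 5.2(i) with $\epsilon/\sqrt p$ in place of $\epsilon$. □

## 6. The size of $\epsilon$-approximations

We now show that $\Gamma$ is the worst-case order of the size of a smallest $\epsilon$-approximation, provided $R\geqslant6\epsilon$ and $\hat p\geqq Re$. No relation between $L_p$ and $E$ is assumed in this section.

**Theorem 6.1.** *If $f$ is convexlike, then (P) has an $\epsilon$-approximation of size $\lesssim\Gamma$.*

*Proof.* Let $A$ be as in Proposition 5.2(ii), and put $\eta=\epsilon/(2A+2)$. Let $\mathcal G$ be the family of all $\eta$-pairs. Let $\mathcal G'\subseteq\mathcal G$ consist of those $(y,w)$ with $\langle w,\bar y-y\rangle\geqslant-\eta$ for all $\bar y\in\mathcal P$. Proposition 5.2(ii), with $\eta$ in place of $\epsilon$, gives subfamilies $F\subseteq\mathcal G$ and $F'\subseteq\mathcal G'$ of size $\lesssim\Gamma$. Define
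$$\mathcal P^o=\{s\geqq0:\langle w',s-y'\rangle\geqslant-\eta\ \text{ for all }(y',w')\in F'\}\supseteq\mathcal P .$$
Form $\mathcal X_\epsilon$ by choosing, for each $(y,w)\in F$, one $x\in\mathcal X$ with $f(x)\leqq y$.

Let $s\in\mathcal P^o$ with $s\leqq\hat p$, so that $s\in T$. Take an $\eta$-solution $(x,z,w)$ of $(\mathrm P(s))$. Then $(s+ze,w)\in\mathcal G'$, so some $(y',w')\in F'$ satisfies
$$A\eta\geqslant\langle w',s+ze-y'\rangle\geqslant z-\eta .$$
Hence $\bar y=s+(A+1)\eta e$ belongs to $\mathcal P\cap T$.

Every $v\in W$ occurs in some pair $(y,v)\in\mathcal G$, because $\langle v,\cdot\rangle$ is bounded below on $\mathcal P\cap T$. By the choice of $F$,
$$\min_{x\in\mathcal X_\epsilon}\langle v,f(x)\rangle\leqslant\langle v,y\rangle+A\eta\leqslant\langle v,\bar y\rangle+(A+1)\eta=\langle v,s\rangle+\epsilon .$$
Now (2.2) gives $s+\epsilon e\in\mathcal P^i$. □

For the lower bound we place points on a hypersurface of the form $y_1y_2\cdots y_{p-1}y_p^\alpha=\text{const}$.

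**Lemma 6.2.** *Let $R=1$ and $\hat p\geqq e$. There are $\gtrsim\Gamma$ pairs $(y^k,w^k)$, finite in number, with $0\leqq y^k\leqq\hat p$, $w^k\in W$, $w^k>0$ and*
$$\langle w^k,y^k\rangle\leqslant\tfrac13,\qquad\langle w^k,y^j-y^k\rangle\geqslant4\epsilon\quad(j\neq k).$$

*Proof.* Put $r'=\min\{r,E\}$. Set $\alpha_i=1$ and $\lambda_i=L_i$ for $2\leqslant i\leqslant p-1$. Set $\alpha_p=1/r'$ and $\lambda_p=L_pr'/r$. Then $\epsilon\leqslant\alpha_i\leqslant1$. Let $h_i=96p\sqrt{\epsilon/\alpha_i}$.

We define a set of vectors $\xi=(\xi_2,\dots,\xi_p)$. For $i\neq p-1$, let $\xi_i$ range over $h_i\mathbb Z\cap[0,\lambda_i/(4p)]$. If $p=2$, put $b=0$. If $p\geqslant3$, put $b=L_{p-1}/4$ and
$$\xi_{p-1}=b-\sum_{i\neq p-1}\alpha_i\xi_i+\tau,\qquad\tau\in h_{p-1}\mathbb Z\cap[0,1/4].$$
We have $\alpha_2\lambda_2=1$ if $p=2$, and $\alpha_i\lambda_i\leqslant L_{p-1}$ for all $i$ if $p\geqslant3$. Therefore, in both cases,
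$$0\leqslant\xi_i\leqslant L_i/2,\qquad b\leqslant\sum_{i=2}^p\alpha_i\xi_i\leqslant b+\tfrac14 .$$
Two distinct vectors differ by at least $h_i$ in some coordinate $i$. Since $h\mathbb Z\cap[0,\lambda]$ has at least $\lambda/h$ elements, the number of vectors is
$$\gtrsim E^{\frac{p-1}2}\sqrt{\alpha_p}\prod_{2\leqslant i\leqslant p,\ i\neq p-1}\lambda_i=\Gamma .$$

To $\xi$ we assign the point $y$ with
$$y_1=\frac1{3p}\exp\Big(b-\sum_{i=2}^p\alpha_i\xi_i\Big),\qquad y_i=\exp(\xi_i-1)\quad(i\geqslant2).$$
Then $1/(4p)\leqslant y_1\leqslant1/(3p)$. For $i\geqslant2$ we have $1/3\leqslant y_i\leqslant\hat p_i$, because $L_i\leqslant2+\log_2\hat p_i$ and $\exp(1/2)<2$. Put
$$a=(1,\alpha_2y_1/y_2,\dots,\alpha_py_1/y_p),\qquad w=a/\langle a,e\rangle .$$
Here $1\leqslant\langle a,e\rangle\leqslant2$, and $\langle w,y\rangle\leqslant\langle a,y\rangle\leqslant py_1\leqslant1/3$.

Let $y'$ be assigned to another vector $\xi+\Delta$, and put $\varphi(t)=\exp(t)-1-t$. Then
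$$\langle a,y'-y\rangle=y_1\Big[\exp\Big(-\sum_i\alpha_i\Delta_i\Big)-1+\sum_i\alpha_i(\exp(\Delta_i)-1)\Big]\geqslant y_1\sum_i\alpha_i\varphi(\Delta_i).$$
Taylor's formula on $[-1,1]$ and convexity give $\varphi(t)\geqslant\frac13\min\{t^2,|t|\}$ for all $t$. Some $i$ has $|\Delta_i|\geqslant h_i$, and $\epsilon/\alpha_i\leqslant1$ implies $\min\{h_i^2,h_i\}\geqslant96p\epsilon/\alpha_i$. Hence $\langle w,y'-y\rangle\geqslant\frac12\cdot\frac1{4p}\cdot32p\epsilon=4\epsilon$. □

**Theorem 6.3.** *Let $p\geqslant2$, $R\geqslant6\epsilon$ and $\hat p\geqq Re$. Among the linear multiobjective problems with ideal point $0$ and $Re\in\mathcal P$ there are*

(i) *one with compact feasible set for which every $\epsilon$-approximation has $|\mathcal X_\epsilon|\gtrsim\Gamma$;*

(ii) *one for which every $\epsilon$-approximation uses $\gtrsim\Gamma$ inequalities.*

*Proof.* By scaling we may assume $R=1$. Take the pairs of Lemma 6.2 and $f(x)=x$. Let $e^i$ be the $i$-th unit vector. Since $w^k>0$, there is $\Lambda>0$ such that the points $b^i=\Lambda(e-e^i)$ satisfy $\langle w^k,b^i\rangle\geqslant1$ for all $i$ and $k$. Both feasible sets below lie in $\mathbb R^p_\geqq$ and contain $e,b^1,\dots,b^p$. So the ideal point is $0$ and $e\in\mathcal P$.

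(i). Let $\mathcal X$ be the convex hull of $e$, the $b^i$ and the $y^k$. As $4\epsilon\leqslant2/3$, every generator $y$ other than $y^k$ satisfies $\langle w^k,y-y^k\rangle\geqslant4\epsilon$. Fix a representation of each $x\in\mathcal X_\epsilon$ as a convex combination of the generators. By (2.1), for each $k$ some $x\in\mathcal X_\epsilon$ has $\langle w^k,x-y^k\rangle\leqslant\epsilon$. The coefficient of $y^k$ in this $x$ is at least $3/4$. Different indices $k$ therefore require different points.

(ii). Let $\mathcal X=\mathcal P=\{y\geqq0:\langle w^k,y-y^k\rangle\geqslant2\epsilon\text{ for all }k\}$. Since $y^k+\epsilon e\notin\mathcal P\supseteq\mathcal P^i$, condition (2.1) forces $y^k\notin\mathcal P^o$. For $j\neq k$, the midpoint of $y^j$ and $y^k$ lies in $\mathcal P\subseteq\mathcal P^o$. So no inequality of $\mathcal P^o$ excludes two of the points $y^k$. □

Thus, for $R\geqslant6\epsilon$ and $\hat p\geqq Re$, every method that obtains at most one point of $\mathcal X_\epsilon$ from each scalar problem needs $\gtrsim\Gamma$ such problems in the worst case, whichever scalarization it uses. If in addition $L_p\leqslant E$, Algorithm 1 is worst-case optimal simultaneously in $\epsilon,R,\hat p_1,\dots,\hat p_p$, up to a factor depending only on $p$.

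## 7. Examples

The first example shows why vertices beyond $\hat p$ cannot simply be discarded.

**Example 7.1.** Let $f(x)=(x,2-x)$ on $\mathcal X=[0,2]$, with $\hat p=(3/2,3/2)$ and $\epsilon<1/2$. The first scalar problem gives the point $(1,1)$ and the cut $y_1+y_2\geqslant2$. Neither of the new vertices $(2,0)$ and $(0,2)$ lies below $\hat p$. The algorithm of Section 3 therefore stops with $\mathcal P^i=(1,1)+\mathbb R^2_\geqq$, and (2.1) fails at the nondominated point $(3/2,1/2)$.

Algorithm 1 with $\delta=0$ goes on to the vertices $(7/4,1/4)$ and $(1/4,7/4)$ of $S^1\cap T$. After three scalar problems in total, $\mathcal P^i$ coincides with $\mathcal P$ below $\hat p$.

The second example shows that $\hat p$ can be taken large enough to approximate a whole unbounded nondominated set at little extra cost.

**Example 7.2.** Let $p\geqslant3$, let $f$ be convexlike, and let $\mathcal Y$ be semialgebraic, possibly unbounded and not closed. Define $M(\epsilon)$ as the infimum of all $M\geqslant0$ such that each $y\in\mathcal Y$ admits $y'\in\mathcal Y$ with $y'\leqq Me$ and $y'\leqq y+\epsilon e$.

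By Dickson's lemma, the set of nonnegative integer vectors $\lfloor y/\epsilon\rfloor$, $y\in\mathcal Y$, has finitely many minimal elements. Choosing one preimage of each shows that $M(\epsilon)$ is finite. The function $M$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially at infinity [5, Proposition 2.6.1]. So there is $N\geqslant1$, depending on the problem, with $M(\epsilon)<\epsilon^{-N}$ for all small $\epsilon$.

Run Algorithm 1 with $\delta=\epsilon/10$ and $\hat p=\epsilon^{-N}e$. For small $\epsilon$ we have $L_p\leqslant E$, and (2.1) applied to the points $y'$ gives the global inclusions
$$\mathcal P+2\epsilon e\subseteq\mathcal P^i\subseteq\mathcal P .$$
By Theorem 5.3 this takes $O(\epsilon^{-(p-1)/2}\log^{p-2}(1/\epsilon))$ scalar problems, with a constant depending on the problem. The bound based on the diameter of the same box has order $\epsilon^{-(N+1)(p-1)/2}$.
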